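\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.5in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Short Proofs of the Mean-Field Occupancy Bound and of Uniform Convergence in a Model of Job Parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ganesh and Mukhopadhyay studied $n$ processor-sharing servers at load $\lambda<1$, with Poisson arrivals and exponential job sizes, where each job is served by $d$ random servers at once. Their main theorem states that, for $d\geq 2$, the mean-field model of this system has a unique fixed point, whose mean occupancy is $O(\log(1/(1-\lambda)))$. We derive this bound in a few lines from one identity for a generating function. The resulting inequality holds for every $\lambda\in(0,1)$ and has the best possible constant. We also give a short proof of their main theorem on the finite system, that the queue-length distribution of a server converges from the empty state uniformly in $n$, and we obtain a polynomial rate. The logarithmic bound concerns the mean-field model only, as it does in their paper.
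\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n$ unit-speed servers receive a Poisson stream of jobs of rate $n\lambda$, where $0<\lambda<1$, and that job sizes are independent and exponential with mean one. Each job is attached to a uniformly random set of $d$ servers. A server divides its effort equally among the jobs attached to it, and a job departs once the combined effort of its servers reaches its size. When $d=1$, a server holds $\lambda/(1-\lambda)$ jobs on average in equilibrium.

How much is gained by taking $d\geq 2$? Ganesh and Mukhopadhyay~\cite{GM} answered this question within a mean-field model. Their main theorem~\cite[Theorem~1]{GM} says that this model has a unique self-consistent mean queue length $m$, and that
\begin{equation}\label{eq:old}
m\leq \frac{1}{c_d}\log\frac{1}{1-\lambda}
\quad\text{for } \frac{4d-2}{4d-1}<\lambda<1,
\qquad c_d=\frac{2d-3}{2(d-1)}\log\frac{4d}{4d-1}.
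\end{equation}
Their longest argument concerns the finite system. It shows that, from an empty start, the queue-length distribution of a server approaches equilibrium uniformly in $n$~\cite[Theorem~4]{GM}. We give simpler proofs of both theorems, in stronger forms. The two proofs are independent of each other and assume no result of~\cite{GM}. Our Theorems~1--4 imply the theorems with the same numbers there.

\subsection{Contributions}

In Section~\ref{sec:mean-field}, we prove the main theorem. The proof in~\cite{GM} chooses a cut-off level, compares the stationary probabilities with a geometric sequence up to that level, and restricts the load so that the sequence grows fast enough. We need none of these steps. We write the balance equations as one identity for the generating function. Evaluating it at $1$ shows that the mean is self-consistent, and one integration gives~\eqref{eq:old} for all $d\geq2$ and $\lambda\in(0,1)$, with $c_d$ replaced by the larger constant
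\[
a_d=1-\frac{\log d}{d-1}.
\]
This constant is optimal. For $d=2$, the coefficient of the logarithm falls from about $15$ to about $3.26$.

In Sections~\ref{sec:stability} and~\ref{sec:monotone}, we prove stability, a tail bound and monotonicity for the finite system. These arguments are streamlined versions of those in~\cite{GM}. In Section~\ref{sec:unif}, we prove uniform convergence. The proof in~\cite{GM} constructs an event on which one of two coupled queues empties while the other does not, estimates its probability, and argues by contradiction over many time windows. We replace all of this by the drift of one bounded function. For fixed $d$ and $\lambda<1$, the resulting bound on the time needed to come within $\epsilon$ of equilibrium is polynomial in $1/\epsilon$, whereas the bound in~\cite{GM} is exponential in $1/\epsilon$.

\subsection{Related work}

The Markov chain studied here also describes redundancy-$d$ scheduling with processor sharing and independent exponential copies. Its stability for $\lambda<1$ was proved through fluid limits by Anton {\em et al.}~\cite[Proposition~3]{AAJV}. Gast and Van Houdt~\cite[Theorem~1]{GVH} derive the same mean-field fixed point as~\cite{GM}, using a first-moment balance like the one below, and express its equation through the incomplete gamma function. Their theorem does not bound the growth of the mean. Our argument that the equation has a unique root is the monotonicity argument of~\cite{GM,GVH}. We know of no earlier proof of the logarithmic bound, or of uniform convergence for this model, other than those in~\cite{GM}.

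Integrating a differential inequality for a generating function is a standard way to prove concentration, often associated with Herbst. The versions closest to ours are the lower-tail bounds for size-biased couplings of Ghosh and Goldstein~\cite{GG} and Arratia and Baxendale~\cite{AB}.

For the finite system, the plan of comparing an initially empty copy with a stationary copy is taken from~\cite{GM}, which follows Bramson {\em et al.}~\cite{BLP}. The work-conservation identity~\eqref{eq:conservation} is a form of~\cite[Lemma~1]{GM}. Describing the difference between two ordered copies by marked, or second-class, particles is classical; see Liggett~\cite{Liggett}. The new step in this part is the drift inequality~\eqref{eq:phi} and its use.

\section{System Model and Notation}\label{sec:model}

Throughout, $0<\lambda<1$, and $1\leq d\leq n$ are integers. The {\em class} of a job is the $d$-element set $i\subseteq\{1,\dots,n\}$ of its servers. A state $x=(x_i)$ lists the number of jobs in each class, and $q_j=\sum_{i\ni j}x_i$ is the queue length at server $j$. Jobs of each class arrive at rate $n\lambda/\binom nd$, so every server receives jobs at rate $d\lambda$. When $x_i>0$, each job of class $i$ departs at rate
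\[
s_i(x)=\sum_{j\in i}\frac1{q_j}\leq d.
\]
The total departure rate is the number of busy servers. These rates define an irreducible Markov chain $X$ with bounded total jump rate. We write $\gen$ for its generator, and also for the generator of the coupled chain of Section~\ref{sec:monotone}.

Let $\pi^{n,0}(t)$ be the law of the queue length at server $1$ at time $t$ when $X(0)=0$, and let $\pi^n$ be its stationary law, which exists by Theorem~\ref{thm:stability}. By symmetry, both laws are the same at every server.

\section{Mean-field analysis}\label{sec:mean-field}

Let $d\geq2$. The mean-field model of~\cite{GM} is the birth--death chain on $\Ints_+$ with rates
\begin{equation}\label{eq:rates}
r_{u-1,u}=d\lambda,\qquad r_{u,u-1}=1+u\mu\quad(u\geq1),
\qquad\text{where }\mu=\frac{(d-1)\lambda}{m}.
\end{equation}
The parameter $m>0$, written $\E Q$ in~\cite{GM}, is meant to be the mean queue length, and the server is meant to be idle with probability $1-\lambda$. The candidate invariant distribution is therefore
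\begin{equation}\label{eq:pi}
\pi_u=(1-\lambda)\prod_{v=1}^u\frac{d\lambda}{1+v\mu},\qquad u\in\Ints_+.
\end{equation}
It has total mass one exactly when $m$ solves the fixed point equation
\begin{equation}\label{eq:fixed}
Z(m):=\sum_{u=0}^\infty\,\prod_{v=1}^u\frac{d\lambda m}{m+v(d-1)\lambda}=\frac1{1-\lambda}.
\end{equation}
(For $d=1$ the equation does not involve $m$, which is why that case is excluded.)

\begin{theorem}\label{thm:mean-field}
Let $d\geq2$ and $\lambda\in(0,1)$.
\begin{enumerate}
\item Equation~\eqref{eq:fixed} has exactly one solution $m>0$. For this $m$, the distribution~\eqref{eq:pi} is invariant for the rates~\eqref{eq:rates} and has mean $m$.
\item The solution satisfies
\[
\Bigl(1-\frac{\log d}{d-1}\Bigr)\,m\leq\log\frac1{1-\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The $u$th term of $Z(m)$ is at most $(2m)^u/u!$, so $Z$ is finite and continuous on $[0,\infty)$. It increases strictly from $Z(0)=1$ to the limit $\sum_u(d\lambda)^u>\sum_u\lambda^u=1/(1-\lambda)$. Hence~\eqref{eq:fixed} has exactly one solution. The distribution $\pi$ is then invariant, because it satisfies the detailed balance equations $(1+u\mu)\pi_u=d\lambda\pi_{u-1}$.

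Multiply these equations by $z^{u-1}$ and sum over $u\geq1$. For the entire function $G(z)=\sum_u\pi_uz^u$, this gives
\begin{equation}\label{eq:G}
\mu G'(z)=d\lambda G(z)-\frac{G(z)-(1-\lambda)}{z}.
\end{equation}
At $z=1$ we get $\mu G'(1)=(d-1)\lambda$, so the mean of $\pi$ is $m$.

For $0<z\leq1$ we have $G(z)\leq1$, and hence $G(z)-(1-\lambda)\leq\lambda G(z)$. Thus~\eqref{eq:G} yields $G'(z)/G(z)\geq(\lambda/\mu)(d-1/z)$. Since $G(1)=1$ and $G(1/d)\geq\pi_0=1-\lambda$,
\[
\log\frac1{1-\lambda}\;\geq\;\int_{1/d}^1\frac{G'(z)}{G(z)}\,\dd z
\;\geq\;\frac{m}{d-1}\int_{1/d}^1\Bigl(d-\frac1z\Bigr)\dd z
\;=\;\Bigl(1-\frac{\log d}{d-1}\Bigr)\,m.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:mean-field} contains~\eqref{eq:old}. Indeed, $(\log d)/(d-1)$ decreases in $d$ by concavity of the logarithm, so
\[
a_d\geq1-\log2>\frac17\geq\frac{1}{4d-1}>c_d.
\]
\end{remark}

\begin{remark}\label{rem:sharp}
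The constant $a_d$ cannot be increased. Fix $\beta>d$. The function $\log(\beta/y)$ is decreasing and changes sign at $y=\beta$, so for every $u$,
\[
\sum_{v=1}^u\log\frac{\beta}{1+v\mu}\leq\frac1\mu\int_1^\beta\log\frac\beta y\,\dd y=\frac{\beta-1-\log\beta}{\mu}.
\]
The $u$th term of $Z(m)$ is therefore at most $(d/\beta)^ue^{(\beta-1-\log\beta)/\mu}$. Summing over $u$ in~\eqref{eq:fixed} gives
\[
\log\frac1{1-\lambda}\leq\log\frac{\beta}{\beta-d}+\frac{\beta-1-\log\beta}{(d-1)\lambda}\,m.
\]
Divide by the left side, and let $\lambda\uparrow1$ and then $\beta\downarrow d$. Together with Theorem~\ref{thm:mean-field}, this shows that $m\sim a_d^{-1}\log(1/(1-\lambda))$ as $\lambda\uparrow1$, for each fixed $d\geq2$.
\end{remark}

\section{Stability and uniform bounds}\label{sec:stability}

We now turn to the finite system, with any $1\leq d\leq n$. The case $K=0$ of the next theorem is~\cite[Theorem~2]{GM}. We shift the quadratic Lyapunov function used there, and replace the Cauchy--Schwarz inequality by Chebyshev's sum inequality. We use Foster's criterion in the following form (see~\cite[Appendix~D]{KY}): an irreducible chain with bounded jump rates is positive recurrent if some $V\geq0$ has $\gen V$ finite everywhere and $\gen V\leq-1$ outside a finite set.

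\begin{theorem}\label{thm:stability}
For $\lambda\in(0,1)$, the chain $X$ is positive recurrent. If $Q$ has law $\pi^n$, then
\[
\E(Q-K)^+\leq\frac{\lambda^{K+1}}{1-\lambda}\qquad\text{for all }K\in\Ints_+.
\]
\end{theorem}

\begin{proof}
Let $g(q)=(q-K)^+$ and $V(x)=\sum_j\sum_{k=1}^{q_j}g(k)$. For a class $i$ with $x_i>0$, summing $(g(q_j)-g(q_l))(1/q_j-1/q_l)\leq0$ over $j,l\in i$ gives $s_i(x)\sum_{j\in i}g(q_j)\geq d\sum_{j\in i}g(q_j)/q_j$. As $\sum_{i\ni j}x_i=q_j$ and $g(0)=0$, it follows that
\begin{align*}
\gen V(x)&=d\lambda\sum_jg(q_j+1)-\sum_{i:x_i>0}x_is_i(x)\sum_{j\in i}g(q_j)\\
&\leq d\sum_j\bigl(\lambda g(q_j+1)-g(q_j)\bigr)=:h(x).
\end{align*}
For $K=0$ we have $h(x)=d\sum_j(\lambda-(1-\lambda)q_j)$, so Foster's criterion gives positive recurrence.

Now take any $K$ and start from $X(0)=0$. The number of jobs present up to time $t$ is bounded by a Poisson variable, so Dynkin's formula applies and gives $0\leq\E V(X(t))\leq\int_0^t\E h(X(s))\,\dd s$. Divide by $t$ and let $t\to\infty$. Since $h\leq dn\lambda$, Fatou's lemma shows that the stationary mean of $h$ is nonnegative. For $K=0$ this says that $\E Q\leq\lambda/(1-\lambda)$. For $K\geq1$ it says that $\E(Q-K)^+\leq\lambda\,\E(Q-K+1)^+$, and induction completes the proof.
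\end{proof}

\section{Monotonicity}\label{sec:monotone}

Adding jobs can only slow down the jobs already present. As in~\cite[Theorem~3]{GM}, this makes the chain monotone for the componentwise order. We realise the coupling as a single system with jobs of two colours.

\begin{theorem}\label{thm:coupling}
Two copies $X$ and $\bar X$ of the chain with $X(0)\leq\bar X(0)$ can be coupled so that $X(t)\leq\bar X(t)$ for all $t\geq0$.
\end{theorem}

\begin{proof}
Represent a pair $x\leq\bar x$ by $x_i$ blue jobs and $\bar x_i-x_i$ red jobs in each class $i$. New jobs arrive at the usual rates and are blue. Every job of class $i$ departs at rate $s_i(\bar x)$. In addition, every blue job of class $i$ turns red at rate $s_i(x)-s_i(\bar x)\geq0$. Ignoring colours, we see a copy $\bar X$ of the chain. Each blue job of class $i$ leaves the blue population at total rate $s_i(x)$, so the blue jobs form a copy $X\leq\bar X$.
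\end{proof}

\section{Uniform convergence to stationary distribution}\label{sec:unif}

\begin{theorem}\label{thm:unif}
Let $\lambda\in(0,1)$ and $d\geq1$. For all $n\geq d$ and $t\geq1$, the total variation distance to equilibrium satisfies
\[
d_{TV}\bigl(\pi^{n,0}(t),\pi^n\bigr)\leq\frac{4\,t^{-\alpha}}{1-\lambda},
\qquad\text{where }\alpha=\frac{\log(1/\lambda)}{\log((2d+2)/\lambda)}>0.
\]
In particular, for $\epsilon\in(0,1]$ it is at most $\epsilon$ whenever $t\geq\tau(\epsilon):=\bigl(4/((1-\lambda)\epsilon)\bigr)^{1/\alpha}$, and $\tau(\epsilon)$ does not depend on $n$.
\end{theorem}

We start the system in equilibrium with every job red, and show that the red jobs die out. On average, their number decreases at a rate equal to the number of servers that hold only red jobs. A weight that is geometric in the number of blue jobs measures how close a server is to that situation.

\begin{proof}
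Use the coupling of Theorem~\ref{thm:coupling} with $X(0)=0$ and $\bar X$ stationary. Let $B_t$ and $R_t$ be the numbers of blue and red jobs at server $1$. Then $B_t$ has law $\pi^{n,0}(t)$ and $Q_t=B_t+R_t$ has law $\pi^n$, so
\[
d_{TV}\bigl(\pi^{n,0}(t),\pi^n\bigr)\leq\prob(R_t>0)\leq\E R_t=:r(t).
\]
In each copy, the sum of all queue lengths has drift $d(n\lambda-\text{number of busy servers})$. Subtracting these drifts and using symmetry, we get
\begin{equation}\label{eq:conservation}
r'(t)=-d\,\prob(B_t=0<R_t).
\end{equation}
Thus $r$ is nonincreasing, and $r(0)\leq\lambda/(1-\lambda)$ by Theorem~\ref{thm:stability}.

Put $b=2d+2$ and $\phi=b^{-B}\,\ind\{R>0\}$. Only two events can lower $\phi$: an arrival at server~$1$, and the departure of its last red job. Each has rate at most $d$ and lowers $\phi$ by at most $\phi$. If $B>0$, then $B$ drops by one at rate at least $1$, because server $1$ is busy in the copy $X$. Such a drop does not decrease $R$, so it raises $\phi$ by at least $(b-1)\phi$. Therefore
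\begin{equation}\label{eq:phi}
\gen\phi\;\geq\;(2d+1)\,\phi\,\ind\{B>0\}-2d\,\phi\;\geq\;\phi-3d\,\ind\{B=0<R\}.
\end{equation}
Take expectations, integrate, and use~\eqref{eq:conservation}. Since $0\leq\phi\leq R$, we obtain
\begin{equation}\label{eq:integral}
\int_0^t\E\phi_s\,\dd s\leq\E\phi_t-\E\phi_0+3\bigl(r(0)-r(t)\bigr)\leq3r(0)\leq\frac{3}{1-\lambda}.
\end{equation}

For every $K\in\Ints_+$ we have $R\leq b^K\phi+(Q-K)^+$. This is trivial if $R=0$, and otherwise follows from $R=(K-B)+(Q-K)$ and $K-B\leq b^{K-B}$. Hence, by~\eqref{eq:integral} and Theorem~\ref{thm:stability},
\[
r(t)\leq\frac1t\int_0^tr(s)\,\dd s\leq\frac{1}{1-\lambda}\Bigl(\frac{3b^K}{t}+\lambda^{K+1}\Bigr).
\]
Finally, define $y\geq0$ by $(b/\lambda)^y=t$, so that $b^y/t=\lambda^y=t^{-\alpha}$, and take $K=\lfloor y\rfloor$.
\end{proof}

\section{Conclusion and Discussions}

The mean-field occupancy bound follows from the single identity~\eqref{eq:G}, and uniform convergence follows from the drift inequality~\eqref{eq:phi} together with work conservation and a tail bound. In both cases the shorter argument gives a stronger conclusion. We make no claim that the exponent $\alpha$ is optimal.

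Ganesh and Mukhopadhyay also conjectured that $\pi^n$ converges to the mean-field distribution $\pi$ as $n\to\infty$. Our proofs neither use nor settle that conjecture. The simulations of Gast and Van Houdt are evidence against it: for $d=2$ and $\lambda=0.9$ they report a mean queue length of $3.3890$ at both $n=10^4$ and $n=10^5$, while the mean-field value is $3.3377$~\cite[Table~3]{GVH}. A logarithmic bound for the large-$n$ limit of the actual system may therefore have to be proved without passing through $\pi$.

\end{document}
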